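# Spectral dimensions of scale-free networks at finite mean degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower spectral edge of the weighted Laplacian is studied for the static model of scale-free networks, at fixed mean degree and after the thermodynamic limit, for degree exponent $\lambda>2$ and weight exponent $\beta\ge0$. The integrated spectral density obeys three different power laws below, at and above the percolation threshold, the last one for $\beta>1$. The exponents and amplitudes are derived rigorously, together with the logarithmic corrections that occur on two lines at the threshold.

**How fast a diffusive process on a network forgets its initial state depends on how many small eigenvalues its Laplacian has. If the response of a node is damped by a sufficiently high power of its degree, the hubs become slow and the relaxation is algebraic. Its exponent, the spectral dimension, is known in the limit of infinite mean degree.**

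**Here we ask whether this exponent survives when the network is diluted. It does, all the way down to the percolation threshold, and only the unit of time changes. At the threshold a second exponent takes over, and below it a third. The slow modes belong to single hubs in the first case, to large critical clusters in the second, and to pairs of hubs in the third.**

## I. INTRODUCTION

Kim and Kahng [1] studied the weighted Laplacian
$$W_{ij}=\frac{d_i\delta_{ij}-A_{ij}}{\sqrt{q_iq_j}},\qquad q_i=w_i^{\beta},\tag{1}$$
of the static model [2,3]. Here $A$ is the adjacency matrix, $d_i$ is the degree of node $i$, and $w_i$ is its nominal expected degree. Such weights arise in synchronization [4].

Let $F(\mu)$ be the limiting fraction of eigenvalues in $(0,\mu]$. With the replica method, and for mean degree $p\to\infty$, they found $F(\mu)\propto\mu^{\lambda_s}$ with $\lambda_s=(\lambda-1)/(\beta-1)$ when $\beta>1$. Like them, we call $\lambda_s$ the spectral dimension.

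At finite $p$, earlier work concerns $\beta=0$. The Erdős–Rényi (ER) graph has a Lifshitz tail, $-\ln F\asymp\mu^{-1/2}$. This was predicted in [5], and proved below the threshold in [6] and above it in [7]; both proofs leave out the critical point. The same tail was derived in [8] for uncorrelated networks with a giant cluster and nodes of degree one or two. At the threshold, the replica method gives a constant spectral density near zero for the ER graph [10].

The closest work is that of Jasch, von Ferber and Blumen [9] on scale-free networks with $\beta=0$. From a replica scaling ansatz they predicted the critical exponent. They inferred the subcritical exponent numerically and suggested that pairs of hubs produce it. Trap models whose waiting times are independent of the degrees have been treated by the cavity method [11].

In this paper we treat all $p>0$ and $\beta\ge0$. The percolation threshold is $p_c=(\lambda-1)(\lambda-3)/(\lambda-2)^2$ for $\lambda>3$, and $p_c=0$ otherwise [3]. The sign $\sim$ means that the ratio tends to one.

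**Theorem.** *Fix $\lambda>2$, $\beta\ge0$ and $p>0$, and let $\mu\to0$ after the thermodynamic limit.*

*(a) Let $p>p_c$. If $\beta>1$, then $F(\mu)\sim K_+\,\mu^{(\lambda-1)/(\beta-1)}$. If $\beta\le1$, then $-\ln F(\mu)$ lies between two positive multiples of $\mu^{-1/2}$.*

*(b) Let $p<p_c$. Then $F(\mu)\sim K_-\,\mu^{2(\lambda-2)/\max(1,\beta)}$.*

*(c) Let $p=p_c$, put $\beta'=\max(\beta,\lambda-2)$, and set*
$$\lambda_s=\begin{cases}\dfrac{\lambda-1}{\lambda-3+\beta'}&\text{if }3<\lambda\le4,\\[3mm]\dfrac{3(\lambda-2)}{\lambda-2+2\beta'}&\text{if }\lambda\ge4.\end{cases}\tag{2}$$
*If $\lambda\ne4$ and $\beta\ne\lambda-2$, then $F(\mu)\sim K_c\,\mu^{\lambda_s}$. On these two lines the power law is modified by the logarithmic factor contained in (32).*

*The amplitudes $K_+,K_-,K_c$ are positive and finite, and are given in (11), (17) and (32).*

For $\beta=0$, parts (b) and (c) prove the exponents of [9] for the static model. The proof of (c) also applies to the critical ER graph, where it gives $F(\mu)\sim\mu/6$.

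Section II sets up the limiting tree and the counting rules. Sections III, IV and V prove (a), (b) and (c), respectively. Section VI discusses the results.

## II. GENERAL FORMALISM

The static model has weights $w_i=pNP_i$, where $P_i\propto i^{-1/(\lambda-1)}$ and $\sum_{i=1}^NP_i=1$. Each pair of nodes is linked independently with probability $1-\exp(-w_iw_j/pN)$. We write
$$\alpha=\lambda-2,\qquad\omega=\frac{p(\lambda-2)}{\lambda-1},\qquad\bar\beta=\max(1,\beta).$$
Unspecified positive constants $c,C$ may change from line to line.

As $N\to\infty$, the neighborhood of a random node converges, with its weights, to a random tree $T$ with root $o$ [12, Ch. 3]. A node of weight $x$ has a Poisson($x$) number of children. The children have independent weights distributed as $w$, where
$$\mathbb P(w_o>x)=(\omega/x)^{\alpha+1},\qquad\mathbb P(w>x)=(\omega/x)^{\alpha}\qquad(x\ge\omega).\tag{3}$$
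A non-root node together with its descendants is called a *branch*. It is a Galton–Watson tree with mean offspring $\nu=\mathbb Ew=p/p_c\in(0,\infty]$. We put $q=w^\beta$, and call $m=\sum_iq_i$ the *mass* of a tree.

The matrix $W$ is unitarily equivalent to the operator of the form
$$\mathcal E(f)=\sum_{\text{links }ij}(f_i-f_j)^2\quad\text{with respect to}\quad\|f\|^2=\sum_iq_if_i^2 .$$
Since $q_i\ge\omega^\beta$, the corresponding operator on $T$ is essentially self-adjoint on finitely supported functions [13]. The standard local convergence argument [14] then shows that the mean eigenvalue distribution converges weakly to the mean spectral measure at $o$. Thus
$$F(\mu)=\mathbb E\,\big[\mathbf 1_{(0,\mu]}(W)\big]_{oo}.\tag{4}$$

The tree $T$ is unimodular, that is, it obeys the mass transport principle [15]. When $p\le p_c$ it is finite, and we write $\mathsf N[X]=\mathbb E[X(T)/|T|]$ for the sum of $X$ over clusters, per node. Then $F(\mu)=\mathsf N[n_T]$, where $n_T$ is the number of eigenvalues of $T$ in $(0,\mu]$.

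Mass transport and the Mecke formula for Poisson offspring give, for symmetric $\Phi\ge0$,
$$\mathsf N\Big[\sum_{\{i,j\}:\ \mathrm{dist}(i,j)=\ell}\Phi(T,i,j)\Big]=\frac p2\,\mathbb E\big[w^{(1)}\cdots w^{(\ell-1)}\,\Phi(T_\ell,0,\ell)\big].\tag{5}$$
Here $T_\ell$ is a path $0,\dots,\ell$ with independent weights $w^{(k)}$ distributed as $w$, and a Poisson($w^{(k)}$) number of independent branches is attached at node $k$. For $\ell=1$, this says that links have density $p/2$ and that the two sides of a link are independent branches.

When $p>p_c$, let $F_\infty$ be the contribution of infinite trees to (4). On these trees $W$ has no kernel, since nonzero constants have infinite norm. In the following lemma, all sets and functions are constructed measurably from the weighted tree, without reference to its root.

**Lemma 1.** *(i) Let $\mu'>\mu$. If on infinite trees $\mathcal E(f)\ge\mu'\|f\|^2$ for all finitely supported $f$ vanishing on a set $D$, then $F_\infty(\mu)\le\mathbb P(o\in D,\,|T|=\infty)$.*

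*(ii) Let $H$ be a set of nodes, and let $h_i$, $i\in H$, be nonzero functions with disjoint finite supports. If $\mathcal E(f)\le\mu\|f\|^2$ on their span, then $F_\infty(\mu)\ge\mathbb P(o\in H,\,|T|=\infty)$.*

*Proof.* The map $X\mapsto\mathbb E[X_{oo};|T|=\infty]$ is a finite trace on bounded root-independent operators [15, Sec. 5]. Hence, if the ranges of two such projections intersect trivially, their traces add up to at most $\mathbb P(|T|=\infty)$.

(i) The hypothesis extends to every $f$ in the form domain that vanishes on $D$. Indeed, let finitely supported $f_k$ tend to $|f|$ in the form norm, and put $g_k=(\min(f_k,|f|))^+$. These functions are admissible and tend to $|f|$ pointwise. Since $\min(f_k,|f|)=|f|-(|f|-f_k)^+$, we have $\limsup\mathcal E(g_k)\le\mathcal E(f)$, and Fatou's lemma applies. Therefore the functions vanishing on $D$ meet the spectral subspace of $[0,\mu]$ trivially.

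(ii) The closed span meets the spectral subspace of $(\mu,\infty)$ trivially. By mass transport, its projection has trace $\mathbb P(o\in H,|T|=\infty)$. ∎

## III. SUPERCRITICAL NETWORKS

Let $\nu>1$. We begin with a weighted version of the anchored expansion estimate of Chen and Peres [16]. The idea of removing the poorly expanding sets goes back to [17] and is also used in [7].

For a finite set $S$, let $\mathrm{vol}(S)=\sum_{i\in S}(w_i+d_i)$, and let $\partial S$ be the set of links leaving $S$. In a branch, let $\Xi$ be the sum of $e^{t\,\mathrm{vol}(S)}\zeta^{|\partial S|}$ over finite connected sets containing its top node. The link to the parent is counted in the degree but not in $\partial S$. Then
$$\Xi=e^{t(1+w)}\prod_je^t(\zeta+\Xi_j),$$
where $j$ runs over the children. Truncating at finite depth shows that $\mathbb E\,\Xi$ is the limit of the iterates, started from $0$, of the increasing map
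$$G(x)=\mathbb E\exp\big(t+w\,[\,t+e^t(\zeta+x)-1\,]\big).$$

At $t=\zeta=0$ there is an $x\in(0,1)$ with $G(x)<x$, because $\nu>1$. By dominated convergence this persists for some small $t,\zeta\in(0,1)$, with the square bracket negative. So $\mathbb E\,\Xi\le x$, and the corresponding sum at the root of $T$ has mean at most one. With $h_0=t/(2\ln(1/\zeta))$, Markov's inequality gives
$$\mathbb P\big(\exists\text{ finite connected }S\ni o:\ \mathrm{vol}(S)\ge r,\ |\partial S|\le h_0\mathrm{vol}(S)\big)\le e^{-tr/2}.\tag{6}$$

On a finite tree, every $f$ orthogonal to the constants satisfies
$$\|f\|^2\le\sum_iq_i(f_i-f_o)^2\le m|T|\,\mathcal E(f)\le C\,\mathrm{vol}(T)^{1+\bar\beta}\mathcal E(f).$$
Taking $S=T$ in (6), we obtain
$$F(\mu)-F_\infty(\mu)\le\exp\big(-c\mu^{-1/(1+\bar\beta)}\big).\tag{7}$$

On an infinite tree, let $D_h$ be the union of all finite connected $S$ with $|\partial S|<h\,\mathrm{vol}(S)$, where $h\le h_0$. Each such $S$ has volume above $1/h$, so that $\mathbb P(o\in D_h,|T|=\infty)\le e^{-t/(2h)}$.

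Let $f$ be finitely supported and zero on $D_h$. Integration over the level sets of $f^2$ and the Cauchy–Schwarz inequality give
$$h\sum_i(w_i+d_i)f_i^2\le\sum_{\text{links}}|f_i^2-f_j^2|\le\Big(2\,\mathcal E(f)\sum_id_if_i^2\Big)^{1/2}.$$
Hence
$$\mathcal E(f)\ge\frac{h^2}{2}\sum_iw_if_i^2.\tag{8}$$

**(i) $\beta\le1$:**

Here $q_i\le Cw_i$. Take $h=C'\sqrt\mu$ with $C'$ large. Then (7), (8) and Lemma 1(i) give $F(\mu)\le e^{-c/\sqrt\mu}$ for small $\mu$.

Conversely, $T$ is a path of $k$ nodes with probability at least $c^k$. Such a path has a nonzero eigenvalue below $C/k^2$, so $F(C/k^2)\ge c^k/k$. This proves the second assertion of (a).

**(ii) $\beta>1$:**

Regard each link as a unit resistor. Let $Y_i$ be the conductance from $i$ to infinity through its descendants, and put $Z_i=Y_i/(1+Y_i)$. Then $Y_i=\sum_jZ_j$, summed over the children. Define
$$\kappa=\mathbb EZ\quad\text{for a branch}.\tag{9}$$
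We have $\kappa>0$, because a supercritical Galton–Watson tree is transient when it survives [18].

For the upper bound we need a Hardy inequality that is sharp at the hubs. We follow the supersolution method of [19], but use a power of the Green function close to one instead of its square root. Fix $\theta\in(0,1)$, set $\psi_o=1$, and set $\psi_j=\psi_i(1-Z_j)^\theta$ for each child $j$ of $i$. Sum over all links the elementary inequality
$$(f_i-f_j)^2\ge(1-\psi_j/\psi_i)f_i^2+(1-\psi_i/\psi_j)f_j^2 .$$
The children of $i$ contribute at least $\theta Y_i$ to the coefficient of $f_i^2$. Its parent, if there is one, contributes $1-(1+Y_i)^\theta\le0$. Thus, for finitely supported $f$,
$$\mathcal E(f)\ge\sum_i\varphi(Y_i)f_i^2,\qquad\varphi(Y)=\theta Y+1-(1+Y)^\theta.\tag{10}$$
The function $\varphi$ is nonnegative and increasing, and $\varphi(Y)\sim\theta Y$ at infinity.

Let $\mathrm{cap}_i\le Y_i+1$ be the conductance from $i$ to infinity in the whole tree. It does not depend on the root. Put $h=\mu^{1/4}$ and $\Lambda=\mu^{-1/(3(\beta-1))}$, and let
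$$D=D_h\cup\{i:w_i>\Lambda,\ \mathrm{cap}_i<\theta\kappa w_i\}\cup\{i:\mu w_i^{\beta-1}>\theta^5\kappa\}.$$
For $f$ vanishing on $D$, add $1-\theta$ times (8) to $\theta$ times (10). For small $\mu$, the coefficient of $f_i^2$ at a node $i\notin D$ is bounded below as follows.

- If $w_i\le\Lambda$, it is at least $\frac12(1-\theta)\mu^{1/2}w_i\ge\mu^{2/3}w_i/\theta\ge\mu q_i/\theta$.
- If $w_i>\Lambda$, it is at least $\theta\varphi(\theta\kappa w_i-1)\ge\theta^4\kappa w_i\ge\mu q_i/\theta$.

So Lemma 1(i) applies. Given $w_o$, the variable $\mathrm{cap}_o$ is compound Poisson with mean $\kappa w_o$ and jumps in $[0,1]$. By the Chernoff bound, $o$ lies in the second set with probability at most $e^{-c\Lambda}$. The first two sets and (7) therefore contribute less than any power of $\mu$, and
$$F(\mu)\le(1+o(1))\,\mathbb P(\mu w_o^{\beta-1}>\theta^5\kappa).$$

For the lower bound, fix $\epsilon>0$ and put $H_0=\{i:\mu w_i^{\beta-1}\ge\kappa+3\epsilon\}$. For a neighbor $j$ of $i$, consider the link $ij$ and the subtree beyond it. Let $Z_{ij}^R\le1$ be the least energy there of a function that equals one at $i$ and vanishes at distances greater than $R$ from $i$. At the root, its mean decreases to $\kappa$ as $R\to\infty$. Choose $R$ so that the mean is below $\kappa+\epsilon$.

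Call $j$ *clean* for $i$ if this subtree has no node of $H_0$ within distance $2R+1$ of $i$. For $i\in H_0$, let $h_i$ equal one at $i$, equal the minimizer in the clean directions, and vanish elsewhere. The supports are disjoint, and they can be adjacent only along a link joining two nodes of $H_0$. Consequently,
$$\mathcal E\Big(\sum_ix_ih_i\Big)\le\sum_ix_i^2e_i,\qquad e_i=\sum_{j\text{ clean}}Z^R_{ij}+2\,\#\{j\text{ not clean}\}.$$
Since $\|h_i\|^2\ge q_i$, Lemma 1(ii) applies to $H=\{i\in H_0:e_i\le(\kappa+3\epsilon)w_i\}$.

As $\mu\to0$, a branch at the root is clean with probability tending to one. Given $w_o$, the variable $e_o$ then has mean at most $(\kappa+2\epsilon)w_o$ and variance at most $4w_o$. Also, $T$ is finite with probability $e^{-cw_o}$. Hence $F(\mu)\ge(1-o(1))\mathbb P(o\in H_0)$.

Letting $\theta\to1$ and $\epsilon\to0$, we conclude from (3) that
$$F(\mu)\sim K_+\mu^{(\lambda-1)/(\beta-1)},\qquad K_+=\omega^{\lambda-1}\kappa^{-(\lambda-1)/(\beta-1)}.\tag{11}$$
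This proves (a).

## IV. SUBCRITICAL NETWORKS

Let $\nu<1$, so that $\alpha>1$, and put $\sigma=\alpha/\bar\beta$. Fix an integer $r>\alpha$ and a number $\vartheta>1$ with $\vartheta^r\nu<1$. For a rooted tree define
$$\hat m=\sum_i\vartheta^{\,\mathrm{depth}(i)}q_i\ \ge m.$$

We first bound $n_T$ by a count of links. Let $\xi_e$ be the increment of $f$ along the link $e$, and define the matrix $\Sigma\ge0$ by $\xi^{\mathsf T}\Sigma\,\xi=\min_c\|f-c\|^2$. Since $\mathcal E(f)=|\xi|^2$, the eigenvalues of $\Sigma$ are the inverses of the nonzero eigenvalues of $W$.

Root the two sides of $e$ at its endpoints, and let $\hat m_e$ be the smaller of their two values of $\hat m$. Orient every link toward the side with the larger value, and take a sink $i_*$. As a link moves away from $i_*$, the value of its far side decreases and that of its near side increases. So $\hat m_e$ is always the value of the far side.

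If $e_0,e_1,\dots$ are the links from $i$ to $i_*$, then
$$(f_i-f_{i_*})^2\le\frac{\vartheta}{\vartheta-1}\sum_k\vartheta^k\xi_{e_k}^2.$$
Multiply by $q_i$ and sum over $i$. Calling a rooted tree *heavy* when $\hat m\ge(1-1/\vartheta)/\mu$, we get
$$\Sigma\le\frac{\vartheta}{\vartheta-1}\,\mathrm{diag}(\hat m_e),\qquad n_T\le\#\{e:\text{both sides of }e\text{ are heavy}\}.\tag{12}$$

Next we show that a heavy branch typically contains exactly one hub. A *hub* is a node of weight above $\Lambda=\epsilon\mu^{-1/\bar\beta}$, where $0<\epsilon\le1$. Let $X$ be the value of $\hat m$ of a branch after all hubs and their descendants are deleted. Then $X=\mathbf 1_{w\le\Lambda}(q+\vartheta\sum_jX_j)$. With $M(t)=\mathbb E[w^t;w\le\Lambda]$, we claim that, uniformly in $\Lambda$,
$$\mathbb EX^k\le C\,M(k\bar\beta)\qquad(1\le k\le r).\tag{13}$$

Expanding the power expresses $\mathbb EX^k$ as a finite combination of terms
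$$\mathbb E[q^iw^l;w\le\Lambda]\prod_{h=1}^l\mathbb EX^{k_h},\qquad k_h\ge1,\quad i+\sum_hk_h=k.$$
The term containing $\mathbb EX^k$ has coefficient at most $\vartheta^r\nu<1$. It can be absorbed on the left, after a truncation at finite depth that makes all moments finite. By induction on $k$, each other term is at most $C\,M(i\bar\beta+l)\prod_hM(k_h\bar\beta)$. Log-convexity gives $M(t)M(t')\le M(1)M(t+t'-1)$ for $t,t'\ge1$. Using this $l$ times proves (13).

For a branch we now have
$$\mathbb P(\text{heavy, no hub})\le C\epsilon^{r\bar\beta-\alpha}\mu^\sigma,\qquad\mathbb P(\text{heavy})\le C\mu^\sigma,\qquad\mathbb P(\text{at least two hubs})\le C\Lambda^{1-2\alpha}.\tag{14}$$
The first bound is Markov's inequality with (13). The second follows by taking $\epsilon=1$, since the mean number of hubs is $(\omega/\Lambda)^\alpha/(1-\nu)$.

For the third, either one hub descends from another, or two hubs have a last common ancestor that is not a hub. The mean numbers of such pairs are at most $C\,\mathbb E[w;w>\Lambda]\Lambda^{-\alpha}$ and $C\,M(2)\Lambda^{-2\alpha}$, respectively, and $M(2)\le\nu\Lambda$.

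Call a link *exceptional* if both sides are heavy and at least one side does not contain exactly one hub. By (5) and (14), exceptional links have density at most $(C\epsilon^{r\bar\beta-\alpha}+o(1))\mu^{2\sigma}$. Any other link counted in (12) lies between the two hubs of a tree with exactly two hubs. Up to this error, therefore, (5) gives
$$F(\mu)\simeq\frac p2\Big(\frac\omega\Lambda\Big)^{2\alpha}\sum_{\ell\ge1}\nu^{\ell-1}\,\mathbb E_\ell\big[\min(n_T,\ell);\text{ no other hub}\big].\tag{15}$$
Under $\mathbb E_\ell$ the tree is $T_\ell$ with size-biased inner weights. Its end weights are $\Lambda U_1$ and $\Lambda U_2$, where $U_1,U_2$ are independent and $\mathbb P(U_k>u)=u^{-\alpha}$ for $u\ge1$.

Fix $\ell$ and $\epsilon$, and let $\mu\to0$; the following estimates hold in probability. There are $O(\Lambda)$ attached branches. Since $\alpha>1$, none of them contains a hub, and by (14) their largest $\hat m$ is $o(1/\mu)$. The mass of an inner node with its branches is $O(1)$. The mass of an end node with its branches, multiplied by $\mu$, tends to $m_k=c_\beta(\epsilon U_k)^{\bar\beta}$, where
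$$c_\beta=\frac{\mathbb Ew^\beta}{1-\nu}\quad(\beta<1),\qquad c_1=\frac1{1-\nu},\qquad c_\beta=1\quad(\beta>1).\tag{16}$$
For $\beta\le1$ this is the law of large numbers, with $\mathbb Em=\mathbb Eq/(1-\nu)$. For $\beta>1$, (14) gives $\mathbb Em^{1/\beta}<\infty$, so the branch masses add up to at most $(\max m)^{1-1/\beta}\sum m^{1/\beta}=o(1/\mu)$.

It follows that the block of $\mu\Sigma$ on the $\ell$ path links converges to the quadratic form
$$\frac{m_1m_2}{m_1+m_2}\Big(\sum_e\xi_e\Big)^2.$$
The block on the other links tends to zero in norm by (12). The off-diagonal block then tends to zero as well, because $\Sigma\ge0$. Hence $n_T$ converges to the indicator of $1/m_1+1/m_2\le\ell$. The bound $\ell\nu^{\ell-1}$ allows us to pass to the limit in (15).

Finally, $(\omega/\Lambda)^{2\alpha}=(\omega/\epsilon)^{2\alpha}\mu^{2\sigma}$. As $\epsilon\to0$, the measure $(\omega/\epsilon)^\alpha\,\mathbb P(1/m_k\in dy)$ increases to $\omega^\alpha c_\beta^\sigma\,\sigma y^{\sigma-1}dy$. Integration over $y_1+y_2\le\ell$ yields
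$$F(\mu)\sim K_-\mu^{2\sigma},\qquad K_-=\frac p2\,\omega^{2\alpha}c_\beta^{2\sigma}\,\frac{\Gamma(1+\sigma)^2}{\Gamma(1+2\sigma)}\sum_{\ell\ge1}\ell^{2\sigma}\nu^{\ell-1}.\tag{17}$$
This proves (b).

## V. CRITICAL NETWORKS

Let $\nu=1$. We express the Stieltjes transform of $F$ through a functional equation, and show that this equation reduces to a differential equation near the spectral edge. The facts on regular variation that we use are in [20, Ch. 1].

**The functional equation.** Connect every node $i$ to ground by a conductance $sq_i$, with $s>0$. The conductance from the top of a branch to ground is $sy$, where
$$y=q+\sum_jz_j,\qquad z=\frac{y}{1+sy},\qquad z\le y\le m.\tag{18}$$
Let $y_1,y_2$ be the values of the two sides of a link $e$. The effective resistance $R_e$ across $e$ then satisfies
$$1-R_e=\frac{s}{s+1/y_1+1/y_2}=\frac{s\,y_1z_2}{y_1+z_2}.$$
On the other hand, $\sum_eR_e=\mathrm{tr}\,W(W+s)^{-1}$, and a finite tree has as many links as nonzero eigenvalues.

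Put $u_s(t)=1-\mathbb Ee^{-ty}$, $\phi_s(t)=1-\mathbb Ee^{-tz}$ and $\phi_0(t)=1-\mathbb Ee^{-tm}$. These functions are concave, with $\phi_s\le u_s\le\phi_0$. By (5),
$$I(s):=\int_{(0,\infty)}\frac{dF(\mu)}{\mu+s}=\frac p2\,\mathbb E\frac{y_1z_2}{y_1+z_2}=\frac p2\int_0^\infty u_s'(t)\phi_s'(t)\,dt.\tag{19}$$
The recursion (18) becomes
$$J(\phi_s(t),t)=\phi_s(t)-u_s(t),\qquad J(\phi_0(t),t)=0,\qquad J(v,t):=\mathbb E[e^{-tq-vw}-1+vw].\tag{20}$$
The function $J$ is increasing and convex in $v$, and decreasing in $t$. We write $\chi(t)=-J(0,t)=1-\mathbb Ee^{-tq}$.

**The scales.** Let $\gamma=\min(\alpha,2)$, $\tau=\alpha/\max(\alpha,\beta)$ and $\eta=\tau/\gamma$, so that $0<\eta<\tau\le1$. For a large real number $n$, which plays the role of a cluster size, put
$$a_n=\begin{cases}n^{1/\gamma}&\alpha\ne2,\\\sqrt{n\ln n}&\alpha=2,\end{cases}\qquad b_n=\begin{cases}n^{1/\tau}&\beta\ne\alpha,\\n\ln n&\beta=\alpha,\end{cases}\qquad s_n=\frac{a_n}{nb_n}.\tag{21}$$
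We claim that $nJ(v/a_n,x/b_n)\to j(v,x)$, where
$$j(v,x)=\begin{cases}\displaystyle\alpha\omega^\alpha\int_0^\infty(e^{-xr^\beta-vr}-1+vr)\frac{dr}{r^{\alpha+1}}&\text{if }\alpha<2\text{ and }\beta>\alpha,\\[3mm]k_1v^\gamma-k_2x^\tau&\text{otherwise.}\end{cases}\tag{22}$$
The constants are
$$k_1=\begin{cases}\omega^\alpha\,\Gamma(2-\alpha)/(\alpha-1)&\alpha<2,\\\omega^2/2&\alpha=2,\\\mathbb Ew^2/2&\alpha>2,\end{cases}\qquad k_2=\begin{cases}\mathbb Ew^\beta&\beta<\alpha,\\\omega^\alpha&\beta=\alpha,\\\omega^\alpha\,\Gamma(1-\tau)&\beta>\alpha.\end{cases}$$

The first case follows from the substitution $w=a_nr$. In the second, write
$$J(v,t)=\mathbb E[e^{-vw}-1+vw]-\chi(t)+\mathbb E[(1-e^{-tq})(1-e^{-vw})].$$
The first two terms give $k_1v^\gamma$ and $-k_2x^\tau$ directly from (3). In the rescaled last term, the region $w>Rn^{1/\alpha}$ contributes at most $(\omega/R)^\alpha$. For fixed $R$, the rest tends to zero:

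- If $\alpha\ge2$, then $w/a_n\to0$ uniformly there, while $n\chi(x/b_n)$ is bounded.
- If $\beta\le\alpha<2$, it is at most $xv\,(n/b_n)\,\mathbb E[qw/a_n;w\le Ra_n]$. This tends to zero by dominated convergence for $\beta<\alpha$, and is $O(1/\ln n)$ for $\beta=\alpha$.

This proves (22). The convergence is locally uniform by monotonicity.

The limit $j$ is strictly increasing in $v$ and satisfies $j(k^\eta v,kx)=k^\tau j(v,x)$. Let $B>0$ be the root of $j(B,1)=0$. By (20),
$$a_n\phi_0(x/b_n)\to g_0(x):=Bx^\eta.\tag{23}$$
In particular, $\phi_0$ and $\chi$ vary regularly at zero with indices $\eta$ and $\tau$.

**Lemma 2.** *For all $s,t>0$, with all functions evaluated at $t$,*
$$0\le u_s-\phi_s\le4(s/t)\phi_s,\qquad|\phi_s-u_s-st\phi_s''|\le C(s/t)^2\phi_s,\tag{24}$$
$$\phi_0-\phi_s\le\frac{4s\phi_0^2}{t\chi},\qquad|u_s'\phi_s'-\phi_0'^{\,2}|\le\frac{64s\phi_0^3}{t^3\chi}.\tag{25}$$
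*Moreover, if $s=cs_n$ with $c>0$ fixed, then for large $n$,*
$$\phi_s'(0)=\mathbb Ez\le Cb_n/a_n.\tag{26}$$

*Proof.* With $r=tz$ and $\delta=s/t$, we have $\delta r<1$ and
$$e^{-tz}-e^{-ty}=e^{-r}\Delta,\qquad\Delta=1-\exp\Big(-\frac{\delta r^2}{1-\delta r}\Big).$$
If $\delta r\le\frac12$, then $\Delta\le2\delta r^2$ and $|\Delta-\delta r^2|\le2\delta^2(r^3+r^4)$. If $\delta r>\frac12$, then $\Delta\le2\delta r$ and $|\Delta-\delta r^2|\le\delta^2(4r^2+2r^3)$. Since $r^ke^{-r}\le k!\,(1-e^{-r})$ for $k\ge1$, taking expectations gives (24).

Convexity of $J$ between $v=0$ and $v=\phi_0$ gives
$$u_s-\phi_s=-J(\phi_s,t)\ge(1-\phi_s/\phi_0)\chi.$$
Together with (24), this is the first part of (25). Next, $|1-r|e^{-r}\le e^{-r/2}$ implies
$$|xe^{-tx}-me^{-tm}|\le\frac2t\big(e^{-tz/2}-e^{-tm/2}\big)\qquad(z\le x\le m).$$
So $u_s'(t)$ and $\phi_s'(t)$ both differ from $\phi_0'(t)$ by at most $(2/t)(\phi_0-\phi_s)(t/2)$. By concavity, all three derivatives are at most $\phi_0(t)/t$, and $\chi(t/2)\ge\chi(t)/2$. The second part of (25) follows.

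For $r\le1$ we have $e^{-r}\Delta\ge\delta r^2/5$, while (20) gives $u_s-\phi_s\le\chi$. Hence
$$\mathbb E\big[z;\ 1/(2t)<z\le1/t\big]\le10\chi(t)/s.$$
Sum over $t=2^{-k}/b_n$ with $k\ge1$. By Potter's bounds, $\mathbb E[z;z>b_n]\le C\chi(1/b_n)/s\le Cb_n/a_n$. Also $\mathbb E[z;z\le b_n]\le2b_n\phi_0(1/b_n)\le Cb_n/a_n$. This proves (26). ∎

**The differential equation.** Take $s=cs_n$ and put $G_n(x)=a_n\phi_s(x/b_n)$. These functions are analytic for $\mathrm{Re}\,x>0$, and $|G_n(x)|\le C|x|$ there by (26). By Montel's theorem, they converge along subsequences together with their derivatives.

Multiplying (20) by $n$ and using (24), we find, for fixed $x>0$,
$$cxG_n''(x)=nJ\big(G_n(x)/a_n,\,x/b_n\big)+O(a_n/n).$$
Every subsequential limit $g_c$ is therefore concave and Lipschitz, and satisfies
$$cx\,g_c''(x)=j(g_c(x),x),\qquad0\le g_c\le g_0.\tag{27}$$
For $\beta=0$ this equation was obtained formally in [9]. Its mean-field form goes back to the theory of resistor networks [21].

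Problem (27) has only one solution. Indeed, consider a maximal interval on which one solution exceeds another. Their difference is convex there and vanishes at the left endpoint. So the interval is unbounded and the difference grows at least linearly, which contradicts $\eta<1$.

Thus $G_n\to g_c$. With $g=g_1$, the homogeneity of $j$ gives
$$g_c(x)=k^\eta g(x/k),\qquad k^{1+\tau-\eta}=c.\tag{28}$$
By (24), the concave functions $a_nu_s(x/b_n)$ also converge to $g_c$, and hence their derivatives converge to $g_c'$.

We now pass to the limit in (19). By (23) and (26), the interval $0<t<\epsilon/b_n$ contributes at most $C\epsilon^\eta b_n/a_n^2$ for large $n$. Bounded convergence on the rest gives, for every $X>0$,
$$\frac{a_n^2}{b_n}\int_0^{X/b_n}u_s'\phi_s'\,dt\to\int_0^Xg_c'^{\,2}\,dx.$$
Put $\varrho=2+\tau-3\eta$, which is positive because $\eta<\tau\le1$. The second bound in (25) is integrable at infinity and varies regularly at zero with index $-1-\varrho$. Karamata's theorem therefore gives
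$$\limsup_{n\to\infty}\frac{a_n^2}{b_n}\int_{X/b_n}^\infty|u_s'\phi_s'-\phi_0'^{\,2}|\,dt\le CX^{-\varrho}.$$

The limit of (25) also gives $|g'^2-g_0'^2|\le Cx^{-1-\varrho}$. So the constant
$$\mathcal I=B^2\eta^2+(1-2\eta)\Big[\int_0^1g'^2dx+\int_1^\infty(g'^2-g_0'^2)\,dx\Big]\tag{29}$$
is finite. The term $\phi_0'^{\,2}$ cancels in the difference of two values of $I$. Using (28), we obtain for every $c>0$
$$\frac{a_n^2}{b_n}\big[I(s_n)-I(cs_n)\big]\to\frac p2\int_0^\infty(g'^2-g_c'^{\,2})\,dx=\frac p2\,\mathcal I\int_1^kx^{2\eta-2}dx.\tag{30}$$

The constant $\mathcal I$ is positive. For $\eta<\frac12$ it equals $(1-2\eta)\int_0^\infty g'^2$, and for $\eta=\frac12$ it equals $B^2/4$. For $\eta>\frac12$,
$$\frac{\mathcal I}{2\eta-1}=\int_0^\infty(g_0'^2-g'^2)\,dx=-\int_0^\infty(g_0-g)(g_0+g)''\,dx>0.$$
The boundary terms vanish, being $O(x^{2\eta-1})$ at zero and, by (25), $O(x^{-\varrho})$ at infinity. The inequality is strict because $g$ is Lipschitz and $g_0$ is not.

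**The spectral edge.** The left side of (30) is concave in $c$ and its limit is differentiable. We may therefore differentiate at $c=1$. Since $a_n^2/b_n=na_ns_n$, this gives
$$s_n^2\int\frac{dF(\mu)}{(\mu+s_n)^2}\sim\frac{p\,\mathcal I}{2(1+\tau-\eta)}\,\frac1{na_n}.\tag{31}$$
As a function of $s_n$, the right side varies regularly with index $\lambda_s=(\tau+\eta)/(1+\tau-\eta)$. This is the exponent (2), and it lies in $(0,2)$.

We finish with the following Tauberian theorem. If $0<\lambda_s<2$, $\mathcal L$ varies slowly at zero, and $\int(\mu+s)^{-2}dF\sim s^{\lambda_s-2}\mathcal L(s)$, then
$$F(\mu)\sim\frac{\mu^{\lambda_s}\mathcal L(\mu)}{\Gamma(1+\lambda_s)\Gamma(2-\lambda_s)}.$$
To see this, write the integral as $\int_0^\infty te^{-st}\big(\int e^{-\mu t}dF\big)dt$. Then apply Karamata's Tauberian theorem, the monotone density theorem, and Karamata's Tauberian theorem again [20, Sec. 1.7]. The result is
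$$F(s_n)\sim\frac{K_c}{na_n},\qquad K_c=\frac{p_c\,\mathcal I}{2(1+\tau-\eta)\,\Gamma(1+\lambda_s)\,\Gamma(2-\lambda_s)}.\tag{32}$$
When $\lambda\ne4$ and $\beta\ne\lambda-2$, we have $1/(na_n)=s_n^{\lambda_s}$. This proves (c).

If $\lambda_s=1$, then $\eta=\frac12$, and the amplitude can be found without solving (27). There are two such cases.

**(i) $\lambda\ge4$ and $\beta\le\lambda-2$:**

Here $K_c=p_ck_2/(12k_1)$. In the interior of this region,
$$F(\mu)\sim\frac{p_c}6\,\frac{\mathbb Ew^\beta}{\mathbb Ew^2}\,\mu.\tag{33}$$
For $\lambda=4$ and $\beta<2$, (32) gives instead $F(\mu)\sim\frac32K_c\,\mu/\ln(1/\mu)$.

The argument used the weight distribution only through $\mathbb Ew=1$, (5) and (22). These also hold for the critical ER graph, with $w=q=p=1$, $a_n=\sqrt n$, $b_n=n$ and $j=v^2/2-x$. Its Laplacian therefore satisfies $F(\mu)\sim\mu/6$.

**(ii) $3<\lambda<4$ and $\beta=2$:**

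Here
$$F(\mu)\sim\frac{p_c\,x_\lambda^2}{\lambda-1}\,\mu,\qquad\text{where}\quad\int_0^\infty\big(e^{-r^2-2x_\lambda r}-1+2x_\lambda r\big)\frac{dr}{r^{\lambda-1}}=0.\tag{34}$$
Thus $x_\lambda=B/2$ is the positive zero of the Hermite function $H_{\lambda-2}$. As $\lambda\to4$ we have $x_\lambda^2\to\frac12$. The amplitude then joins the value $p_c/6$, which (i) gives at $\beta=2$ for all $\lambda\ge4$.

## VI. SUMMARY AND DISCUSSION

We have determined the lower spectral edge of the weighted Laplacian of the static model at every finite mean degree, for $\beta\ge0$. The asymptotics are exact in all cases except $p>p_c$ with $\beta\le1$, where we obtained the Lifshitz exponent but not its constant. In the algebraic cases, the relaxation function $\int_{(0,\infty)}e^{-\mu t}dF(\mu)$ is asymptotic to $\Gamma(1+\lambda_s)F(1/t)$.

For $\beta>1$, Kim and Kahng found $F=E^{\lambda_s}$ in the variable $E=\omega^{\beta-1}\mu$. Equation (11) reads $F\sim(E/\kappa)^{\lambda_s}$. Their exponent is therefore exact whenever a giant cluster exists, and in particular at every $p>0$ when $2<\lambda\le3$. A hub relaxes at rate $\kappa w^{1-\beta}$, where $\kappa$ is the mean probability that a walker leaving it never returns. Since $\kappa\to1$ as $p\to\infty$, their amplitude is recovered as well.

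Below the threshold $\kappa=0$, and the mode of a single hub becomes the zero mode of its cluster. A small nonzero eigenvalue then typically needs a second hub. For $\beta\le1$, the neighbors of a hub give it an effective mass proportional to its degree, which is why the exponent does not depend on $\beta$ there. For $\beta=0$, (17) diverges as $(p_c-p)^{-(4\lambda-7)}$, in agreement with the scaling prediction of [9] for $3<\lambda<4$.

The critical dimension is always smaller than the subcritical one, but it need not be smaller than the supercritical one. By (2), it is larger when $\lambda>4$ and $\beta>(\lambda^2-4)/(\lambda-4)$. In that range the relaxation function eventually decays faster at the threshold than at any fixed $p$ above it.

All our results take $N\to\infty$ first and keep $p$ fixed. We have not treated the crossover for $p\to p_c$ jointly with $\mu\to0$, or the individual smallest eigenvalues of a finite network.

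## References

[1] D. Kim and B. Kahng, Chaos **17**, 026115 (2007); arXiv:cond-mat/0703055.

[2] K.-I. Goh, B. Kahng and D. Kim, Phys. Rev. Lett. **87**, 278701 (2001).

[3] D.-S. Lee, K.-I. Goh, B. Kahng and D. Kim, Nucl. Phys. B **696**, 351 (2004).

[4] A. E. Motter, C. Zhou and J. Kurths, Phys. Rev. E **71**, 016116 (2005).

[5] A. J. Bray and G. J. Rodgers, Phys. Rev. B **38**, 11461 (1988).

[6] O. Khorunzhiy, W. Kirsch and P. Müller, Ann. Appl. Probab. **16**, 295 (2006).

[7] M. Heydenreich, P. Müller and S. Terveer, arXiv:2603.00344 (2026).

[8] A. N. Samukhin, S. N. Dorogovtsev and J. F. F. Mendes, Phys. Rev. E **77**, 036115 (2008); arXiv:0706.1176.

[9] F. Jasch, C. von Ferber and A. Blumen, Phys. Rev. E **70**, 016112 (2004); arXiv:cond-mat/0402622.

[10] K. Broderix, T. Aspelmeier, A. K. Hartmann and A. Zippelius, Phys. Rev. E **64**, 021404 (2001).

[11] R. G. Margiotta, R. Kühn and P. Sollich, J. Phys. A **51**, 294001 (2018); arXiv:1802.10144.

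[12] R. van der Hofstad, *Random Graphs and Complex Networks*, Vol. 2 (Cambridge University Press, 2024).

[13] M. Keller and D. Lenz, J. Reine Angew. Math. **666**, 189 (2012).

[14] C. Bordenave and M. Lelarge, Random Struct. Algorithms **37**, 332 (2010).

[15] D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007).

[16] D. Chen and Y. Peres, Ann. Probab. **32**, 2978 (2004).

[17] B. Virág, Geom. Funct. Anal. **10**, 1588 (2000).

[18] R. Lyons, Ann. Probab. **18**, 931 (1990).

[19] M. Keller, Y. Pinchover and F. Pogorzelski, Commun. Math. Phys. **358**, 767 (2018).

[20] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation* (Cambridge University Press, 1987).

[21] M. J. Stephen, Phys. Rev. B **17**, 4444 (1978).
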